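\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage[lined]{algorithm2e}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assert}{Assertion}

\newcommand{\qed}{\hfill $\Box$ \medbreak}
\newenvironment{proof}{\noindent {\bf Proof.}}{\qed}

\def\cT{{\cal T}}
\def\cR{{\cal R}}
\def\E{{\mathbf E}}
\def\Prob{{\mathbf{Pr}}}
\def\N{{\mathbb N}}

\title{Tight Running Times for Uniform Collaborative Search\\ on the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the search problem of Feinerman, Korman, Lotker and Sereni, in which $k$ identical randomized agents leave a common source and look, without communicating, for a treasure at an unknown distance $D$ in the two-dimensional grid. For uniform algorithms, which do not know $k$, these authors obtained expected time $O((D+D^2/k)\log^{1+\epsilon}k)$. Feinerman and Korman later determined which functions of $k$ can replace the factor $\log^{1+\epsilon}k$.

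For every $\epsilon>0$, we give a uniform algorithm with expected time
\[
D+O\Bigl(1+\frac{D^2}{k}\log^{1+\epsilon}(2+\Lambda)\Bigr),\qquad
\Lambda=\min\bigl\{k,\max\{D/k,\,k/D\}\bigr\}.
\]
Thus the term $D$ carries no penalty, and the time is $O(D)$ whenever $k=\Omega(D)$. This follows from a general criterion. For every function $F(D,k)\ge1$ that is non-decreasing in $D$, one explicit condition, together with $F=\Omega(D)$, decides whether a uniform algorithm can run in time $O(F)$. If $F(D,1)=O(D^2)$, the same condition decides whether it can run in time $D+O(F)$.

We also determine the leading constants. An explicit family of inequalities describes exactly those functions $h$ for which, for every $\eta>0$, some uniform algorithm runs in time $D+(2+\eta)h(k)D^2+O(1)$ for all $D$ and $k$. Every such $h$ satisfies $\sum_k 1/((k+1)^2h(k))\le1$, and the constant $1$ is best possible.
\end{abstract}

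%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:introduction}

\paragraph{Background and Motivation:}
Feinerman, Korman, Lotker and Sereni~\cite{FKLS} proposed the following model of foraging around a nest, now known as the ANTS problem. A group of $k$ identical randomized agents starts at the origin of the grid, and an adversary hides a treasure at an unknown distance $D$. The agents cannot communicate, and the cost is the expected time until one of them reaches the treasure. Time $\Omega(D+D^2/k)$ is necessary, and agents that know $k$ can match this bound. The main result of~\cite{FKLS} concerns \emph{uniform} algorithms, whose agents have no information about $k$. Such an algorithm can come within a factor $O(\log^{1+\epsilon}k)$ of $D+D^2/k$, but not within a factor $O(\log k)$. Feinerman and Korman~\cite{FK17} closed this gap: for sufficiently regular $\Phi$, a factor $O(\Phi(k))$ is achievable if and only if $\sum_j1/\Phi(2^j)$ converges.

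These results measure the price of not knowing $k$ by a factor that depends on $k$ alone and multiplies the whole of $D+D^2/k$. This leaves several questions open. Must the price be paid for every pair $(D,k)$? In particular, must a large colony pay it for a nearby treasure, when most of the time ought to be spent simply walking there? And when the price must be paid, what is its exact value? We answer these questions.

\paragraph{Our Results:}
We first associate with each candidate time bound $F(D,k)\ge1$ a number $L(F)$, its \emph{load}, defined in~\eqref{eq:load}. Suppose that $F$ is non-decreasing in $D$. We prove that some uniform algorithm runs in expected time $O(F)$ if and only if $F=\Omega(D)$ and $L(F)$ is finite. If $F(D,1)=O(D^2)$, then expected time $D+O(F)$ is achievable if and only if $L(F)$ is finite (Theorems~\ref{thm:rays} and~\ref{thm:char}).

As a consequence, for every non-decreasing $\Phi\ge1$ with $\sum_j1/\Phi(2^j)<\infty$, the bound $O(\Phi(k)(D+D^2/k))$ of~\cite{FKLS,FK17} improves to
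\[
D+O\Bigl(1+\Phi(\Lambda)\frac{D^2}{k}\Bigr),\qquad
\Lambda=\min\bigl\{k,\max\{D/k,\,k/D\}\bigr\}
\]
(Corollary~\ref{cor:main}). For $\Phi(x)=\log^{1+\epsilon}(2+x)$, the algorithm is within a factor
\[
O\Bigl(\min\bigl\{\log^{1+\epsilon}(2+k),\ \log^{1+\epsilon}(2+D/k),\ \log(2D)\bigr\}\Bigr)
\]
of $D+D^2/k$. The first term in the minimum is the known bound. The second is constant when $k=\Omega(D)$, so in that range ignorance of $k$ costs only a constant factor. If $D$ and $k/D$ both tend to infinity, the time is $(1+o(1))D$. One cannot take $\epsilon=0$ in the second term, nor replace the third by $o(\log D)$ (Corollary~\ref{cor:lower}).

We then turn to leading constants. Let $K$ be the set of possible values of $k$, and let $h$ be a positive function on $K$. We prove that time $D+(2+\eta)h(k)D^2+O(1)$, simultaneously for all $D$ and all $k\in K$, is achievable for every $\eta>0$ if and only if
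\begin{equation}\label{eq:adm}
\sum_{k\in K}\mu_k h(k)\ \ge\ \Biggl(\int_0^1\sqrt{\sum_{k\in K}\mu_k\,k(1-p)^{k-1}}\;dp\Biggr)^{2}
\end{equation}
for all finitely supported non-negative weights $\mu_k$ (Theorems~\ref{thm:rings} and~\ref{thm:exact}). The additive constant depends on $h$ and $\eta$. Condition~\eqref{eq:adm} implies $\sum_{k\in K}1/((k+1)^2h(k))\le1$. This is a form of the convergence condition of~\cite{FK17} with the best possible constant and with no regularity assumption. In the scale of~\cite{FKLS}, the best coefficient of $D^2(1+\ln(k+1))^{1+\epsilon}/(k+1)$ lies between $2/\epsilon-2$ and $2/\epsilon$, for $0<\epsilon\le 1$. If the agents know only that $a\le k\le b$, then the best coefficient of $D^2/k$ for distant treasures is $(2+o(1))\ln(b/a)$ as $b/a\to\infty$.

As in~\cite{FKLS}, the model does not limit the memory or the computational power of an agent. Our algorithms use this freedom, and we make no claim about their memory requirements.

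\paragraph{Related Work:}
Search time as a function of the distance to the target goes back to the cow-path problem and the spiral search of Baeza-Yates, Culberson and Rawlins~\cite{BCR}. For the ANTS problem, Feinerman and Korman~\cite{FK12,FK17} also established tradeoffs between the running time and the advice given to the agents. Lenzen, Lynch, Newport and Radeva~\cite{LLNR} studied agents with restricted memory and restricted probabilities. Emek, Langner, Uitto and Wattenhofer~\cite{ELUW} obtained time $O(D+D^2/k)$ without knowledge of $k$, using agents that communicate when they meet.

Clementi, d'Amore, Giakkoupis and Natale~\cite{CDGN} analyzed parallel L\'evy walks. Their uniform strategy takes time $O((D^2/k)\log^7D+D\log^3D)$ with high probability when $k\ge\log^8D$. They also show that walks with exponent $2$ take time $O(D)$ with high probability when $k=\omega(D\log^2D)$. Like them, we use the fact that a random shortest path can hit each node at distance $D$ with probability $\Omega(1/D)$.

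The closest work on exact constants is by Fraigniaud, Korman and Rodeh~\cite{FKR}; see also Korman and Rodeh~\cite{KR}. In their model the searchers open boxes from an infinite list and pay nothing for travel. For a known $k$, they prove that the best asymptotic speed-up is $(k+1)^2/(4k)$. The case $K=\{k\}$ of~\eqref{eq:adm} is the grid version of that theorem. Our contribution here is the exact tradeoff between different values of $k$.

Several ingredients of our proofs come from these papers. Doubling stages of excursions from the source, and the counting of one agent's visits to disjoint annuli, are from~\cite{FKLS}. Describing an algorithm by the law of one agent's hitting times, and averaging over targets on a logarithmic scale, are from~\cite{FKR}. We add three tools: a scheduling lemma that loses no constant factor, a bound on the number of nodes that an agent can reach along almost shortest paths, and a duality argument that treats all values of $k$ at once.

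%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:preliminaries}

The agents start at time $0$ at the source $s=(0,0)$ of the grid $\mathbb Z^2$. In one unit of time an agent traverses an edge or stays in place. Let $d(u)$ be the hop distance from $s$ to $u$. For $r\ge1$ there are $4r$ nodes with $d(u)=r$. A \emph{uniform algorithm} is a probability distribution on trajectories starting at $s$, and the $k$ agents follow independent samples from it. We write $\tau_u$ for the first time at which one given agent visits $u$, and $\cT(u,k)$ for the expected minimum of $k$ independent copies of $\tau_u$. The \emph{running time} is
\[
\cT(D,k)=\max\{\cT(u,k): d(u)=D\}\ \ge\ D .
\]
Here $D$ and $k$ range over $\N=\{1,2,\dots\}$. Implicit constants never depend on $D$ or $k$, and $\log$ has base~$2$. We use the conventions $\min\emptyset=\infty$ and $1/\infty=0$.

A \emph{profile} is a function $F\colon\N^2\to[1,\infty]$. It is \emph{monotone} if it is non-decreasing in its first argument. For an integer $i\ge0$ and a real $t\ge1$, let
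\[
\kappa_i(t)=\min\{k: F(2^i,k)\le t\}.
\]
This is the smallest group that $F$ requires to handle distance $2^i$ within time $t$. Each of its members is responsible for about $4^i/\kappa_i(t)$ nodes. Accordingly, the \emph{load} of $F$ is
\begin{equation}\label{eq:load}
L(F)=\sup_{t\ge1}\ \frac1t\sum_{i\ge0}\frac{4^i}{\kappa_i(t)} .
\end{equation}
Since $1/\min\{x,y\}\le 1/x+1/y$, we have $L(\min\{F,F'\})\le L(F)+L(F')$.

Let $K\subseteq\N$ be non-empty. A function $h\colon K\to(0,\infty)$ is \emph{admissible} if~\eqref{eq:adm} holds for every finitely supported $\mu\colon K\to[0,\infty)$. Let $U_k$ be the minimum of $k$ independent uniform variables on $(0,1)$. Its density is $k(1-p)^{k-1}$, so $\E(U_k)=1/(k+1)$ and $\E(U_k^2)=2/((k+1)(k+2))$. For weights $\mu$ and a measurable $Z\colon(0,1)\to(0,\infty)$, set
\[
W_\mu(p)=\sum_k\mu_k\,k(1-p)^{k-1}\qquad\text{and}\qquad h_Z(k)=\E(Z(U_k)),
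\]
so that $\sum_k\mu_kh_Z(k)=\int_0^1W_\mu Z$. We call $Z$ \emph{normalized} if $\int_0^1dp/Z(p)\le1$. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:dual}
\begin{enumerate}
\item[(a)] If $Z$ is normalized and $h_Z\le h$ on $K$, then $h$ is admissible.
\item[(b)] If $h$ is admissible, then $h_Z\le h$ on $K$ for some normalized non-decreasing $Z$.
\item[(c)] If $Z$ is normalized, then $\sum_{k\ge1}1/((k+1)^2h_Z(k))\le1$.
\end{enumerate}
\end{lemma}

%%%%%%%%%%%%%%%%%%%%%%%
\section{Upper Bounds}\label{sec:upper}

\subsection{Scheduling by Random Priorities}

All our algorithms have the same form. A \emph{job} $j$ consists of a random closed walk from $s$, whose length $\ell_j\ge1$ is deterministic, and a random \emph{priority} $Y_j\in(0,\infty]$. A countable family of independent jobs has \emph{rate} $\lambda>0$ if
\begin{equation}\label{eq:rate}
\sum_j\ell_j\,\Prob(Y_j\le y)\le\lambda y\qquad\text{for all }y>0 .
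\end{equation}
Almost surely, only finitely many of its jobs have priority below any given bound. To \emph{execute} the family, an agent samples its own copy of every job and performs those of finite priority in increasing order of priority. Ties are broken by a fixed enumeration of the jobs. An agent that runs out of jobs stays at $s$. This defines a uniform algorithm.

\begin{lemma}\label{lem:schedule}
Suppose that $k$ agents execute a family of rate $\lambda$. Let $u$ be a node, and let $J$ be a set of jobs each of which, if it visits $u$, does so within its first $b$ steps. Let $Y^*$ be the least priority, over all agents, of a job in $J$ that visits $u$. Then
\[
\cT(u,k)\le b+\lambda\,\E(Y^*).
\]
\end{lemma}

\begin{proof}
We may assume that $\E(Y^*)<\infty$. Write $(a,j)$ for agent $a$'s copy of job $j$. Order these pairs by priority, then by job, then by agent. Call $(a,j)$ \emph{good} if $j\in J$, its priority is finite and its walk visits $u$. Almost surely there is a first good pair, and its priority is $Y^*$. It suffices to show that its expected starting time is at most $\lambda\E(Y^*)$.

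Fix $(a,j)$, and condition on an outcome of this pair that is good and has priority $y$. Let $G$ be the event that no good pair precedes $(a,j)$, and suppose that $\Prob(G)>0$. For $j'\ne j$, let $P$ be the event that $(a,j')$ precedes $(a,j)$. Let $Q\subseteq P$ be the event that it precedes $(a,j)$ and is good. Then $G$ is the intersection of the complement $\overline Q$ with an event independent of $(a,j')$. Hence
\[
\Prob(P\mid G)=\Prob(P\mid\overline Q)=\frac{\Prob(P)-\Prob(Q)}{1-\Prob(Q)}\le\Prob(P)\le\Prob(Y_{j'}\le y).
\]
Multiply by $\ell_{j'}$ and sum over $j'$. By~\eqref{eq:rate}, the expected starting time of $(a,j)$ given $G$ is at most $\lambda y$. The lemma follows by averaging over the identity and the outcome of the first good pair.
\end{proof}

\subsection{Profiles of Finite Load}

Our first algorithm performs no local search. It travels only along shortest paths, so the excursion that finds the treasure takes exactly $D$ steps to reach it.

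\begin{theorem}\label{thm:rays}
Let $F$ be a profile with $L(F)\le C$, where $0<C<\infty$. There is a uniform algorithm such that
\[
\cT(D,k)\le D+512\,C\,F(2^{\lfloor\log D\rfloor},k)\qquad\text{for all }D,k .
\]
In particular, if $F$ is monotone, then $\cT(D,k)\le D+512\,C\,F(D,k)$.
\end{theorem}

\begin{proof}
A \emph{ray} of radius $R$ is the following closed walk of length $2R$. Choose one of the four closed quadrants and a number $\theta\in[0,1]$, uniformly and independently. Make $R$ steps away from $s$ in that quadrant. Given $\theta$, each step is independently horizontal with probability $\theta$, and vertical otherwise. Then return along the same path.

Let $0\le x\le D\le R$. Exactly $x$ of the first $D$ steps are horizontal with probability $\int_0^1\binom Dx\theta^x(1-\theta)^{D-x}d\theta=1/(D+1)$. So the ray visits a given node at distance $D$ with probability at least $1/(4(D+1))$. If it does, the first visit occurs at step $D$.

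The agents execute the family $\cR(F)$ described in Algorithm~\ref{alg:rays}.

\begin{algorithm}[ht]
\For{every stage $m\ge0$ and every scale $i\ge0$}{
Create $16\cdot2^i$ independent jobs, each a ray of radius $2^{i+1}$\;
Give each of them, independently of its walk, priority $2^m$ with probability $1/\kappa_i(2^m)$, and priority $\infty$ otherwise\;
}
\caption{The family $\cR(F)$.}\label{alg:rays}
\end{algorithm}

\begin{assert}\label{as:rate}
The family $\cR(F)$ has rate $128C$.
\end{assert}
Indeed, the left side of~\eqref{eq:rate} equals
\[
\sum_{m:\,2^m\le y}\ \sum_{i\ge0}\frac{16\cdot2^i\cdot2^{i+2}}{\kappa_i(2^m)}\le64C\sum_{m:\,2^m\le y}2^m\le128Cy .
\]

\begin{assert}\label{as:hit}
Let $2^i\le d(u)<2^{i+1}$, and let $J$ be the set of jobs of scale $i$. With $k$ agents, $\E(Y^*)\le4F(2^i,k)$.
\end{assert}
We may assume that $F(2^i,k)$ is finite. Choose $m_0\ge0$ with $F(2^i,k)\le2^{m_0}<2F(2^i,k)$. For $m\ge m_0$ we have $\kappa_i(2^m)\le k$. So each job of stage $m$ and scale $i$ has finite priority and visits $u$ with probability at least $1/(8\cdot2^ik)$. The agents hold $16\cdot2^ik$ such jobs in total, and all of them fail with probability at most $e^{-2}<1/4$. The stages are independent, so
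\[
\E(Y^*)\le\sum_{n\ge0}2^{m_0+n}4^{-n}=2^{m_0+1}\le4F(2^i,k).
\]
This proves Assertion~\ref{as:hit}. The theorem follows from Lemma~\ref{lem:schedule} with $b=d(u)$.
\end{proof}

\begin{corollary}\label{cor:main}
Let $\Phi\colon(0,\infty)\to[1,\infty)$ be non-decreasing with $\sum_{j\ge0}1/\Phi(2^j)<\infty$, and let $\Lambda=\min\{k,\max\{D/k,k/D\}\}$. There is a uniform algorithm that satisfies both
\[
\cT(D,k)\le D+O\Bigl(1+\Phi(\Lambda)\frac{D^2}k\Bigr)
\qquad\text{and}\qquad
\cT(D,k)=O\Bigl(D+\frac{D^2}k\log(2D)\Bigr).
\]
\end{corollary}

\begin{proof}
Consider the profiles
\[
F_1=1+\Phi(k)\frac{D^2}k,\qquad
F_2=1+\Phi\Bigl(\frac12\max\Bigl\{\frac Dk,\frac kD\Bigr\}\Bigr)\frac{D^2}k,\qquad
F_3=D+\frac{D^2}k\log(2D).
\]
Rounding $D$ down to a power of two changes $\max\{D/k,k/D\}$ by a factor of at most $2$. So the corollary follows from Theorem~\ref{thm:rays} applied to $\min\{F_1,F_2,F_3\}$, once we show that each of the three has finite load.

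Fix $t\ge1$ and one of the profiles. Write $\kappa_i=\kappa_i(t)$ and $a_i=4^i/(t\kappa_i)$. We must bound $\sum_ia_i$ independently of $t$, and only indices with $\kappa_i<\infty$ matter. Since $\kappa_i\ge1$, the indices with $4^i\le t$ contribute at most $4/3$.

For $F_1$, the inequality $F_1(2^i,\kappa_i)\le t$ gives $a_i\le1/\Phi(\kappa_i)\le1$. Hence $\kappa_i\ge4^i/t$ and $a_i\le1/\Phi(4^i/t)$. The indices with $4^i>t$ therefore contribute at most $\sum_{j\ge0}1/\Phi(4^j)$.

For $F_2$, put $q_i=\max\{2^i/\kappa_i,\kappa_i/2^i\}$ and $\rho_i=\max\{2^i/t,t/2^i\}$. Now $a_i\le1/\Phi(q_i/2)\le1$. If $2^i>t$, then $q_i\ge\kappa_i/2^i=\rho_i/a_i\ge\rho_i$. If $2^i\le t$, then $q_i\ge2^i/\kappa_i=a_i\rho_i$. In both cases, either $a_i\le\rho_i^{-1/2}$ or $q_i\ge\rho_i^{1/2}$. Thus
\[
a_i\le\rho_i^{-1/2}+1/\Phi(\rho_i^{1/2}/2).
\]
Each interval $[2^j,2^{j+1})$ contains $\rho_i$ for at most two indices $i$. Hence $\sum_ia_i\le2\sum_{j\ge0}\bigl(2^{-j/2}+1/\Phi(2^{j/2-1})\bigr)$, which is finite.

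For $F_3$, we have $2^i\le t$ and $a_i\le1/(i+1)$. With $x=\frac12\log t$, the indices with $4^i>t$ lie in $(x,2x]$. There are at most $x+1$ of them, and each contributes at most $1/(x+1)$.
\end{proof}

\subsection{The Optimal Leading Constant}

Rays waste a constant factor, for instance on the way back. To obtain the optimal constant, the agents spend almost all their time sweeping rings around the source. They keep a small share for rays, which serve the pairs $(D,k)$ for which even one sweep would take too long.

\begin{theorem}\label{thm:rings}
Let $h\colon K\to(0,\infty)$ be admissible, and let $\eta>0$. There is a uniform algorithm such that
\[
\cT(D,k)\le D+(2+\eta)h(k)D^2+O(1)\qquad\text{for all }D\in\N,\ k\in K,
\]
where the additive constant depends only on $h$ and $\eta$.
\end{theorem}

\begin{proof}
Take $Z$ from Lemma~\ref{lem:dual}(b), and let $g=h_Z$. Then $g\colon\N\to(0,\infty]$ is non-increasing and $g\le h$ on $K$. In particular, $g$ is bounded on $K$ by $h(\min K)$. Choose $\delta\in(0,1]$ and $w\in\N$ such that
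\[
(1+\delta)(2+3/w)+\delta\le2+\eta .
\]

For $r\ge1$, the $4r$ nodes at distance $r$ and the $4r$ off-axis nodes at distance $r+1$ form a staircase cycle of length $8r$. Adding four detours to the axis nodes at distance $r+1$ gives a closed walk of length $8r+8$ through all nodes at distance $r$ or $r+1$.

For $j\ge1$, \emph{ring} $j$ consists of the nodes with $2w(j-1)<d(u)\le2wj$. The corresponding job walks along the positive horizontal axis to $(2wj-1,0)$ and back. On the way out, it performs the above closed walk from $(r,0)$ for each $r=2m-1$ with $w(j-1)<m\le wj$. It visits the whole ring, and its length is
\[
\ell_j=2(2wj-1)+8w^2(2j-1)+8w\le(8w^2+12w)(2j-1).
\]
Put $x_j=(8w^2+12w)j^2=(2+3/w)(2wj)^2$, so that $\ell_1+\dots+\ell_j\le x_j$. Give ring job $j$ the priority $x_jZ(V_j)$, where the $V_j$ are independent and uniform on $(0,1)$.

\begin{assert}\label{as:rings}
The ring jobs have rate $1$.
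\end{assert}
Indeed,
\[
\sum_j\ell_j\,\Prob(x_jZ(V_j)\le y)=\int_0^1\sum_{j:\,x_j\le y/Z(p)}\ell_j\;dp\le\int_0^1\frac y{Z(p)}\,dp\le y .
\]

A node at distance $D$ lies in ring $j=\lceil D/(2w)\rceil$. We have $2wj\le D+2w$ and $\ell_j=O(D)$, and $g$ is bounded on $K$. So there is a constant $\beta>0$ such that, for all $D$ and all $k\in K$,
\begin{equation}\label{eq:ringtime}
\ell_j+(1+\delta)x_jg(k)\le(1+\delta)(2+3/w)g(k)D^2+\beta D .
\end{equation}
Let $\alpha=\beta/\delta$. For a constant $t_0\ge1$, define the profile
\[
F(D,k)=\begin{cases}\max\{t_0,\ g(k)D^2/4\}&\text{if }g(k)D<\alpha,\\ \infty&\text{otherwise.}\end{cases}
\]

\begin{assert}\label{as:small}
If $t_0$ is large enough, then $L(F)\le\delta/128$.
\end{assert}
If $k\ge\kappa_i(t)$, then $g(k)\le g(\kappa_i(t))$, and hence $4^i\le\min\{4t/g(k),\ \alpha^2/g(k)^2\}$. Use the identity $1/\kappa=\sum_{k\ge\kappa}1/(k(k+1))$ and sum the geometric series in $i$ first. This gives
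\[
\frac1t\sum_{i\ge0}\frac{4^i}{\kappa_i(t)}\le\frac43\sum_{k\ge1}\frac1{k(k+1)g(k)}\min\Bigl\{4,\ \frac{\alpha^2}{t\,g(k)}\Bigr\}.
\]
The right side does not depend on $t_0$. By Lemma~\ref{lem:dual}(c) and dominated convergence, it tends to $0$ as $t\to\infty$. The left side vanishes for $t<t_0$. This proves Assertion~\ref{as:small}.

Fix such a $t_0$. The agents execute the ring jobs and $\cR(F)$ together, as one family of independent jobs. By Assertions~\ref{as:rate}, \ref{as:rings} and~\ref{as:small}, its rate is $1+\delta$. Let $k\in K$ and $d(u)=D$.

Suppose first that $g(k)D\ge\alpha$. Apply Lemma~\ref{lem:schedule} to the single job of the ring $j$ containing $u$, with $b=\ell_j$. Since $Z$ is non-decreasing, $Y^*$ is distributed as $x_jZ(U_k)$, and $\E(Y^*)=x_jg(k)$. So $\cT(u,k)$ is at most the left side of~\eqref{eq:ringtime}. As $\beta D\le\delta g(k)D^2$, we get $\cT(u,k)\le(2+\eta)g(k)D^2$.

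Suppose now that $g(k)D<\alpha$, and let $i=\lfloor\log D\rfloor$. Then $F(2^i,k)\le t_0+g(k)D^2/4$. Apply Lemma~\ref{lem:schedule} to the rays of scale $i$. By Assertion~\ref{as:hit},
\[
\cT(u,k)\le D+4(1+\delta)F(2^i,k)\le D+2g(k)D^2+8t_0 .
\]
Since $g(k)\le h(k)$, the required bound holds in both cases.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower Bounds}\label{sec:lower}

\subsection{Finite Load is Necessary}

For $i\ge0$, let $S_i=\{u:2^{i-1}<d(u)\le2^i\}$. These sets are disjoint, and $|S_i|\ge4^i$. Part~(a) of the next lemma is the counting argument of~\cite{FKLS}. Part~(b) needs a further idea, because an agent that keeps walking outwards reaches arbitrarily many nodes with no delay. Such an agent, however, neglects the nodes near the source, and this is costly when it happens to be alone.

\begin{lemma}\label{lem:count}
Consider a uniform algorithm, a real $t\ge1$, a set $I$ of non-negative integers, and positive integers $k_i$ for $i\in I$.
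\begin{enumerate}
\item[(a)] If $\cT(u,k_i)\le t$ for all $i\in I$ and $u\in S_i$, then $\sum_{i\in I}4^i/k_i\le4t$.
\item[(b)] Suppose that $\cT(D,1)\le cD^2$ for all $D$. If $\cT(u,k_i)\le d(u)+t$ for all $i\in I$ and $u\in S_i$, then $\sum_{i\in I}4^i/k_i\le24ct$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $u\in S_i$. By Markov's inequality, one of $k_i$ agents visits $u$ by time $2t$ with probability at least $1/2$. By the union bound, $\Prob(\tau_u\le2t)\ge1/(2k_i)$. One agent visits at most $2t$ nodes other than $s$ by time $2t$. Summing over the nodes gives $\sum_i4^i/(2k_i)\le2t$.

(b) Let $X_0,X_1,\dots$ be the trajectory of one agent. Let $N$ be the number of nodes $u\ne s$ with $\tau_u\le d(u)+2t$. The argument of~(a), applied to the non-negative variables $\tau_u-d(u)$, gives $\E(N)\ge\sum_i4^i/(2k_i)$.

Put $r=\lceil\sqrt{2t}\,\rceil$ and $B=\{v:1\le d(v)\le r\}$. Then $r^2\le6t$ and $|B|=2r^2+2r\ge2(2t+r)$. Suppose that $N\ge n$ for an integer $n\ge1$. First visits to distinct nodes occur at distinct times, so there is a time $n'\ge n$ with $n'-d(X_{n'})\le2t$. The quantity $m-d(X_m)$ is non-decreasing in $m$, so it is at most $2t$ for all $m\le n$. Therefore every visit to $B$ up to time $n$ occurs by time $2t+r$. It follows that at least half of the nodes of $B$ are unvisited at time $n$, and $\sum_{v\in B}\tau_v\ge n|B|/2$.

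We have shown that $N\le\frac2{|B|}\sum_{v\in B}\tau_v$ on every trajectory. Taking expectations gives $\E(N)\le2cr^2\le12ct$, which proves~(b).
\end{proof}

\begin{theorem}\label{thm:char}
Let $F$ be a monotone profile.
\begin{enumerate}
\item[(a)] There is a uniform algorithm with $\cT(D,k)=O(F(D,k))$ if and only if $F(D,k)=\Omega(D)$ and $L(F)<\infty$.
\item[(b)] Suppose that $F(D,1)=O(D^2)$. There is a uniform algorithm with $\cT(D,k)\le D+O(F(D,k))$ if and only if $L(F)<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both parts, sufficiency follows from Theorem~\ref{thm:rays}. For necessity, let $C\ge1$ be the constant implicit in the running time. Fix $t\ge1$, and put $I=\{i:\kappa_i(t)<\infty\}$ and $k_i=\kappa_i(t)$. By monotonicity, $F(d(u),k_i)\le t$ for all $u\in S_i$.

In~(a), Lemma~\ref{lem:count}(a) with $Ct$ in place of $t$ gives $L(F)\le4C$. Moreover $CF(D,k)\ge\cT(D,k)\ge D$. In~(b), we have $\cT(D,1)\le cD^2$ for some constant $c$, and Lemma~\ref{lem:count}(b) gives $L(F)\le24cC$.
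\end{proof}

The next corollary shows that the new logarithmic factors given by Corollary~\ref{cor:main} cannot be substantially reduced.

\begin{corollary}\label{cor:lower}
No uniform algorithm has any one of the following properties.
\begin{enumerate}
\item[(a)] $\cT(D,k)=O\bigl(\frac{D^2}k\log(2+\frac Dk)\bigr)$ whenever $\sqrt D\le k\le D$.
\item[(b)] $\cT(D,1)=O(D^2)$, and $\cT(D,k)\le D+O\bigl(\frac{D^2}k\log(2+\frac kD)\bigr)$ whenever $D\le k\le D^2$.
\item[(c)] $\cT(D,k)\le\psi(D)(D+D^2/k)$ for all $D$ and $k$, where $\psi(D)=o(\log D)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $n$ be a large multiple of $4$. For $1\le j\le n/4$, take $i=n-j$ in~(a) and $i=n+j$ in~(b), and set $k_i=j4^i/2^n$. Let $2^{i-1}<D\le2^i$, so that $D^2/k_i\le2^n/j$. Recall that $j\le2^{j-1}$. In~(a) we have $k_i=j2^{i-j}$, so $\sqrt D\le k_i\le D$ and $D/k_i\le2^j$. In~(b) we have $k_i=j2^{i+j}$, so $D\le k_i\le D^2$ and $k_i/D\le4^j$. In both cases the logarithm is $O(j)$, and the corresponding part of Lemma~\ref{lem:count} applies with $t=O(2^n)$. It yields $\sum_{j\le n/4}2^n/j=O(2^n)$, which is false for large $n$.

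For~(c), take $k_i=4^i/2^n$ for $n/2\le i\le n$. Lemma~\ref{lem:count}(a) applies with $t=o(n2^n)$, whereas $\sum_i4^i/k_i\ge n2^{n-1}$.
\end{proof}

\subsection{Admissibility is Necessary}

The converse of Theorem~\ref{thm:rings} holds even if the time bound is required only in the limit $D\to\infty$, for each $k$ separately.

\begin{theorem}\label{thm:exact}
Let $h\colon K\to(0,\infty)$. If some uniform algorithm satisfies
\[
\limsup_{D\to\infty}\ \cT(D,k)/D^2\le2h(k)\qquad\text{for every }k\in K,
\]
then $h$ is admissible. Consequently, $h$ is admissible if and only if, for every $\eta>0$, some uniform algorithm satisfies $\cT(D,k)\le D+(2+\eta)h(k)D^2+O(1)$ for all $D\in\N$ and $k\in K$.
\end{theorem}

\begin{proof}
Fix finitely supported weights $\mu\ne0$ and a number $H>\sum_k\mu_kh(k)$, and write $W=W_\mu$. For $u\ne s$, let $Z_u(p)=\min\{n:\Prob(\tau_u\le n)\ge p\}$. The function $Z_u$ is non-decreasing, and $Z_u(U_1)$ is distributed as $\tau_u$. Hence $\cT(u,k)=\E(Z_u(U_k))$. By hypothesis, there is an integer $r_0\ge1$ such that
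\[
\int_0^1WZ_u=\sum_k\mu_k\cT(u,k)\le2Hd(u)^2\qquad\text{whenever }d(u)\ge r_0 .
\]

Fix $\delta\in(0,1)$, and put $c=2H/\int_{1-\delta}^1W$ and $I_\delta=\int_0^{1-\delta}\sqrt W$. Let $r_0\le d(u)\le R$. Since $Z_u$ is non-decreasing, the last display implies that $Z_u(p)\le cR^2$ for all $p\le1-\delta$. By the Cauchy--Schwarz inequality,
\[
\frac{I_\delta^2}{2Hd(u)^2}\le\int_0^{1-\delta}\frac{dp}{Z_u(p)}\le\E\Bigl(\frac{\mathbf 1\{\tau_u\le cR^2\}}{\tau_u}\Bigr).
\]
Sum over all these nodes. On any trajectory, the finite values $\tau_u$ are distinct positive integers. Therefore
\[
\frac{2I_\delta^2}H\sum_{r=r_0}^R\frac1r\ \le\sum_{1\le n\le cR^2}\frac1n\ =\ 2\ln R+O(1).
\]
Letting $R\to\infty$ gives $I_\delta^2\le H$. Now let $\delta\to0$ and let $H$ decrease to $\sum_k\mu_kh(k)$. This gives~\eqref{eq:adm}.

In the last statement, one direction is Theorem~\ref{thm:rings}. For the other, the first statement shows that $(1+\eta/2)h$ is admissible for every $\eta>0$. Let $\eta\to0$ in~\eqref{eq:adm}.
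\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%
\section{Explicit Constants}\label{sec:constants}

Theorem~\ref{thm:exact} and parts (b) and (c) of Lemma~\ref{lem:dual} immediately give the following inequality.

\begin{corollary}\label{cor:kraft}
If a uniform algorithm satisfies $\limsup_{D\to\infty}\cT(D,k)/D^2\le2h(k)$ for all $k\in K$, where $h\colon K\to(0,\infty)$, then
\[
\sum_{k\in K}\frac1{(k+1)^2h(k)}\le1 .
\]
\end{corollary}

We next evaluate the constant for the penalty considered in~\cite{FKLS}.

\begin{corollary}\label{cor:eps}
For $0<\epsilon\le1$, let $c(\epsilon)$ be the infimum of all $c>0$ for which some uniform algorithm satisfies
\[
\cT(D,k)\le D+c\,\frac{D^2}{k+1}\bigl(1+\ln(k+1)\bigr)^{1+\epsilon}+O(1)\qquad\text{for all }D,k .
\]
Then $2/\epsilon-2\le c(\epsilon)\le2/\epsilon$. Moreover, for $K=\N$ the constant $1$ in Corollary~\ref{cor:kraft} cannot be decreased.
\end{corollary}

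\begin{proof}
Let $Z(p)=p(1-\ln p)^{1+\epsilon}/\epsilon$. Then $\int_0^1dp/Z(p)=1$. Writing $x=1-\ln p\ge1$, we have $Z''(p)=-(1+\epsilon)x^{\epsilon-1}(x-\epsilon)/(\epsilon p)\le0$. By Jensen's inequality, $h_Z(k)\le h(k)$, where $h(k)=Z(1/(k+1))$. So $h$ is admissible by Lemma~\ref{lem:dual}(a), and Theorem~\ref{thm:rings} gives $c(\epsilon)\le2/\epsilon$.

Comparison with an integral shows that
\[
\sigma:=\sum_{n\ge2}\frac1{n(1+\ln n)^{1+\epsilon}}\ge\frac1\epsilon-1 ,
\]
and Corollary~\ref{cor:kraft} gives $c(\epsilon)\ge2\sigma$. Finally, the function $(1+\epsilon)h$ satisfies the hypothesis of Corollary~\ref{cor:kraft} for some algorithm, by Theorem~\ref{thm:rings}. For this function the sum in that corollary is $\epsilon\sigma/(1+\epsilon)\ge(1-\epsilon)/(1+\epsilon)$, which tends to $1$ as $\epsilon\to0$.
\end{proof}

The set $K$ also models approximate knowledge of $k$. It was shown in~\cite{FKLS} that agents who know only that $\tilde k^{1-\epsilon}\le k\le\tilde k$ lose a factor $\Omega(\epsilon\log\tilde k)$. The next corollary gives the asymptotic value of this factor for distant treasures. Its first formula is the grid counterpart of the theorem of~\cite{FKR}.

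\begin{corollary}\label{cor:interval}
For integers $1\le a\le b$, let $c(a,b)$ be the infimum of all $c>0$ for which one algorithm satisfies $\cT(D,k)\le D+cD^2/k+O(1)$ for all $D$ and all $k\in[a,b]$. The algorithm and the additive constant may depend on $a$, $b$ and $c$. Then
\[
c(k,k)=\frac{8k^2}{(k+1)^2},\qquad\text{and}\qquad c(a,b)=(2+o(1))\ln\frac ba\quad\text{as }\frac ba\to\infty .
\]
\end{corollary}

\begin{proof}
For $K=\{k\}$, condition~\eqref{eq:adm} reads $h(k)\ge4k/(k+1)^2$. With Theorem~\ref{thm:exact}, this gives the first formula. For $K=\{a,\dots,b\}$, Corollary~\ref{cor:kraft} gives
\[
c(a,b)\ge2\sum_{k=a}^b\frac k{(k+1)^2}\ge2\sum_{k=a}^b\frac1{k+2}\ge2\ln\frac b{3a}.
\]
For the upper bound, assume that $\gamma=1/\ln(b/a)$ is less than $1$, and let $z(p)=\gamma/b+p+\gamma ap^2$. Split the integral at $\gamma/b$ and $1/(\gamma a)$, and keep one term of $z$ on each piece. This gives
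\[
\int_0^\infty\frac{dp}{z(p)}\le M:=2+\ln\frac b{a\gamma^2}=(1+o(1))\ln\frac ba .
\]
So $Z=Mz$ is normalized. For $a\le k\le b$,
\[
h_Z(k)\le M\Bigl(\frac\gamma b+\frac1k+\frac{2\gamma a}{k^2}\Bigr)\le\frac{M(1+3\gamma)}k .
\]
By Lemma~\ref{lem:dual}(a) and Theorem~\ref{thm:rings}, $c(a,b)\le2M(1+3\gamma)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion and Discussion}

An agent that does not know $k$ has to divide its time among the distance scales that matter to groups of different sizes. For monotone time bounds, we showed that this constraint and the trivial bound $D$ are the only obstacles, up to constant factors. The resulting penalty can be made constant for $k=\Omega(D)$, and it need not multiply the term $D$. For bounds of the form $D+2h(k)D^2+O(1)$, we determined the whole tradeoff between group sizes, up to a factor arbitrarily close to~$1$.

Two questions remain open. First, our exact characterization concerns coefficients of $D^2$ that depend on $k$ alone. For coefficients that also depend on $D/k$, as needed when $k=\Theta(D)$, we know only the order of magnitude. Second, the algorithms of~\cite{FKLS} were designed to need few resources, while ours were not. It would be interesting to know how much of the improvement is available to agents with small memory, in the sense of~\cite{LLNR}.

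\begin{thebibliography}{9}

\bibitem{BCR}
R.~Baeza-Yates, J.~Culberson and G.~Rawlins.
Searching in the plane.
\emph{Information and Computation} 106(2):234--252, 1993.

\bibitem{CDGN}
A.~Clementi, F.~d'Amore, G.~Giakkoupis and E.~Natale.
Search via parallel L\'evy walks on $\mathbb Z^2$.
In \emph{Proc.\ PODC}, 2021. arXiv:2004.01562.

\bibitem{ELUW}
Y.~Emek, T.~Langner, J.~Uitto and R.~Wattenhofer.
Ants: mobile finite state machines.
arXiv:1311.3062, 2013.

\bibitem{FK12}
O.~Feinerman and A.~Korman.
Memory lower bounds for randomized collaborative search and implications for biology.
In \emph{Proc.\ DISC}, 2012. arXiv:1205.4545.

\bibitem{FK17}
O.~Feinerman and A.~Korman.
The ANTS problem.
\emph{Distributed Computing} 30, 2017. arXiv:1701.02555.

\bibitem{FKLS}
O.~Feinerman, A.~Korman, Z.~Lotker and J.-S.~Sereni.
Collaborative search on the plane without communication.
In \emph{Proc.\ PODC}, 2012. arXiv:1205.2170.

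\bibitem{FKR}
P.~Fraigniaud, A.~Korman and Y.~Rodeh.
Parallel exhaustive search without coordination.
In \emph{Proc.\ STOC}, 2016. arXiv:1511.00486.

\bibitem{KR}
A.~Korman and Y.~Rodeh.
Parallel search with no coordination.
arXiv:1705.05704, 2017.

\bibitem{LLNR}
C.~Lenzen, N.~Lynch, C.~Newport and T.~Radeva.
Trade-offs between selection complexity and performance when searching the plane without communication.
In \emph{Proc.\ PODC}, 2014. arXiv:1405.1688.

\end{thebibliography}

\clearpage
\appendix
\begin{center}
\textbf{\large APPENDIX}
\end{center}

\section{Proof of Lemma~\ref{lem:dual}}

(a) By the Cauchy--Schwarz inequality,
\[
\Bigl(\int_0^1\sqrt{W_\mu}\Bigr)^2\le\int_0^1W_\mu Z\cdot\int_0^1\frac1Z\le\sum_k\mu_kh_Z(k)\le\sum_k\mu_kh(k).
\]

\medskip\noindent
(b) Let $\mathcal Z$ be the set of normalized non-decreasing functions. It is convex, because $x\mapsto1/x$ is convex. Fix an integer $n\ge\min K$, put $K_n=K\cap[1,n]$, and let
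\[
\mathcal C=\{v\in\mathbb R^{K_n}:\ \text{some }Z\in\mathcal Z\text{ satisfies }h_Z(k)\le v_k\text{ for all }k\in K_n\}.
\]
The set $\mathcal C$ is convex and is closed under increasing coordinates. Below, $h$ and $h_Z$ are viewed as vectors indexed by $K_n$, and $\mathbf 1$ is the all-ones vector.

Let $\nu$ be a vector of strictly positive weights on $K_n$. The function $W_\nu$ is positive and non-increasing on $(0,1)$. So $Z_\nu=(\int_0^1\sqrt{W_\nu})/\sqrt{W_\nu}$ belongs to $\mathcal Z$. By admissibility,
\begin{equation}\label{eq:nu}
\nu\cdot h_{Z_\nu}=\Bigl(\int_0^1\sqrt{W_\nu}\Bigr)^2\le\nu\cdot h .
\end{equation}
In particular, $h_{Z_\nu}$ has finite coordinates and belongs to $\mathcal C$.

We claim that $h+\frac1n\mathbf 1\in\mathcal C$. Otherwise, the separating hyperplane theorem gives $\mu\ne0$ such that $\mu\cdot(h+\frac1n\mathbf 1)\le\mu\cdot v$ for all $v\in\mathcal C$. Since $\mathcal C$ is closed under increasing coordinates, $\mu\ge0$. For $\delta>0$, apply~\eqref{eq:nu} with $\nu=\mu+\delta\mathbf 1$ to get
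\[
\mu\cdot\Bigl(h+\frac1n\mathbf 1\Bigr)\le\mu\cdot h_{Z_\nu}\le\nu\cdot h_{Z_\nu}\le(\mu+\delta\mathbf 1)\cdot h .
\]
This is false for small $\delta$, which proves the claim.

Thus there are functions $Z_n\in\mathcal Z$ with $h_{Z_n}\le h+1/n$ on $K_n$. By Helly's selection theorem, applied to the bounded monotone functions $Z_n/(1+Z_n)$, a subsequence converges pointwise to a non-decreasing $Z\colon(0,1)\to[0,\infty]$. Fatou's lemma gives $\int_0^11/Z\le1$ and $h_Z\le h$ on $K$. If $Z$ took the value $0$ or $\infty$ at some point, then by monotonicity it would do so on an interval, contradicting one of these two bounds. So $Z$ has the required properties.

\medskip\noindent
(c) If $h_Z(k)$ is finite, the Cauchy--Schwarz inequality gives
\[
\frac1{(k+1)^2}=\E(U_k)^2\le h_Z(k)\cdot\E\Bigl(\frac{U_k^2}{Z(U_k)}\Bigr).
\]
The other terms of the sum vanish. Since $\sum_{k\ge1}k(1-p)^{k-1}=1/p^2$, we obtain
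\[
\sum_{k\ge1}\frac1{(k+1)^2h_Z(k)}\le\int_0^1\frac{p^2}{Z(p)}\sum_{k\ge1}k(1-p)^{k-1}\,dp=\int_0^1\frac{dp}{Z(p)}\le1 .
\]
\qed

\end{document}
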